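# The order of properness and the price of instance-dependent partial labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial labels are often produced by an unknown mixing process that changes from one instance to another. For every regular parametric family of mixing matrices, we determine how smooth this dependence must be for class posteriors to be learnable with the supervised minimax exponent. The answer depends on the family through a single integer $m$, the highest order to which a loss can be proper for it. If $m\ge2$, the posterior is $\beta$-Hölder and the mixing parameters are $s$-Hölder in dimension $d$, the supervised exponent is attainable if and only if $ms\ge\beta d/(2\beta+d)$. We also find the exact exponent on an interval below this threshold, provided that $m$ is even or $s\le2-2/m$. For $c\ge3$ classes with independently added false labels we show that $m=c-1$, and that the interval extends down to $s=0$.

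## 1 Introduction

A partial label is a set of candidate classes [2]. Its relation to the true class is described by a mixing matrix, which is rarely known and usually depends on the instance [3].

Cid-Sueiro [1] asked when class posteriors can be estimated if this matrix is only known to belong to a parametric family. For some families he constructed *virtual labels*, which are unbiased for the true label under every member. They give losses that are proper for the whole family. Later work studied the consistency, boundedness and convexity of weak-label losses [4] [5] [6]. However, even the model in which false labels are added independently at unknown rates has no virtual labels. It is natural to ask how much is lost in such a scenario when *any* learning method is allowed.

This paper gives an answer for all regular scenarios. We assign to each scenario an order $m$. The posterior is unidentifiable when $m=1$, and virtual labels force $m=\infty$. In between, partial labels attain the exponent of true labels exactly when the smoothness of the mixing process reaches a threshold proportional to $1/m$.

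The closest results belong to semiparametric statistics. Estimating equations that are insensitive to a nuisance parameter to high order were developed in [7] [8] [9], and our order is of this kind. Those works give sufficient conditions for plug-in estimators, which need more smoothness than our threshold. Sharp thresholds are known for particular second-order problems, including conditional covariances [10], variances [11] [13] [14] and treatment effects [12]. Our theorem covers arbitrary nonlinear families of every order, and gives necessity as well as sufficiency. From these works we borrow the use of very close pairs [10] [11], their polynomial correction [14], flat-topped mixture priors [12], and the exploitation of a rough design in lower bounds [13].

Sec. 2 states the problem. Sec. 3 defines the order and presents the main theorem. Secs. 4 and 5 prove the upper and lower bounds, and Sec. 6 concludes.

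## 2 Formulation

### 2.1 Notation

There are $c$ classes and a finite set $\mathcal Z$ of partial labels. The unit vector of $z\in\mathcal Z$ is $\mathbf e_z$, and $\mathcal H=\{v\in\mathbb R^c:\mathbb 1^Tv=0\}$. For a set $S$ of classes, $\mathbb 1_S$ is its indicator and $v(S)=\sum_{j\in S}v_j$. Constants $C$ do not depend on the sample size $n$, which is taken large.

A function is $s$-Hölder with constant $L$ if its derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. We write $\bar s=\min(s,1)$.

### 2.2 Learning from instance-dependent partial labels

A *scenario* is a $C^\infty$ family of left-stochastic $|\mathcal Z|\times c$ matrices $\mathbf M(\theta)$, with $\theta$ in a connected open subset of $\mathbb R^q$. Put
$$p(\eta,\theta)=\mathbf M(\theta)\eta .$$
We observe $n$ independent pairs $(x,z)$. Here $x\sim P_X$ on $[0,1]^d$, and $z$ has conditional law $p(x)=p(\eta(x),\theta(x))$. The posterior $\eta(\cdot)$, the mixing parameter $\theta(\cdot)$ and $P_X$ are all unknown.

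Scenarios B–E below are the three-class examples of [1]. In each of them $j$ denotes the true class.

- **B.** With probability $\theta_j$ the label is replaced by a uniformly chosen false one.
- **C.** With probability $\theta_j$ the label is missing.
- **D.** The label is $\{j\}$ with probability $1-\theta_j-\theta_j^2$, each pair containing $j$ with probability $\theta_j/2$, and the full set with probability $\theta_j^2$.
- **E.** With probability $\theta_j$ one uniformly chosen false label is added.
- **F.** There are $c\ge3$ classes. The true class is always included, and each other class $l$ is added independently with probability $1-e^{\theta_l}$, where $\theta_l<0$.

### 2.3 Minimax risk

Fix $L>0$ and a compact set $\mathcal K$ of pairs $(\eta,\theta)$ with nonempty interior, in which $\eta$ has positive coordinates. Define
$$\mathcal R_n=\inf_{\hat\eta}\ \sup\Big(\mathbb E\int|\hat\eta-\eta|^2\,dP_X\Big)^{1/2}.$$
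The supremum is over all $P_X$, all $\beta$-Hölder $\eta(\cdot)$ and all $s$-Hölder $\theta(\cdot)$ with constant $L$ and values in $\mathcal K$. With true labels the minimax exponent is
$$r_0=\frac{\beta}{2\beta+d}.$$

## 3 The order of a scenario

For $\omega=(\eta,\theta)$ let $\mathcal T_j(\omega)=\operatorname{span}\{\partial_\theta^\alpha p(\omega):1\le|\alpha|\le j\}$.

**Definition** The *order* $m$ at $\omega$ is the least $j\ge1$ such that $\mathbf M(\theta)v\in\mathcal T_j$ for some nonzero $v\in\mathcal H$. It is $\infty$ if there is no such $j$. The scenario is *regular* on an open set $\Omega$ if $p>0$ there and, for every $j$, the dimensions of $\mathcal T_j$ and $\mathcal T_j+\mathbf M(\theta)\mathcal H$ are constant. The order is then constant on $\Omega$.

After deleting impossible labels, every analytic scenario is regular on a dense open set of full measure. Indeed, the ranks for $j\le|\mathcal Z|$ are maximal off a proper analytic subset. Once $\mathcal T_j=\mathcal T_{j+1}$ with constant rank, differentiation shows that the sequence has stabilized.

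If $m=1$, the constant rank theorem gives curves along which $p$ is constant and $\eta$ is not. Consistent estimation is then impossible.

If $m\ge2$, we assume that the scenario is regular on some $\Omega\supset\mathcal K$. We also assume that $p$ has a smooth left inverse $(\eta^\#,\theta^\#)$, defined on a neighborhood of $p(\Omega)$ in $\mathbb R^{\mathcal Z}$. Locally this holds automatically when $\theta$ has no redundant coordinates, that is, when $\dim\mathcal T_1=q$.

The order measures how small the estimation error studied in [1, Sec. 5] can be made.

**Theorem 3.1** *Let $(\eta,\theta)$ have order $m\ge2$. For each finite $j\le m$, some smooth $\mathbf M(\theta)$-proper loss has its expectation under $p(\eta,\theta+w)$ minimized at $\eta+O(|w|^j)$. If $m<\infty$, no smooth $\mathbf M(\theta)$-proper loss whose expectation has nonsingular Hessian at $\eta$ achieves $O(|w|^{m+1})$.*

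**Proof** Let $\mathbf P$ be the orthogonal projection onto $\mathcal T_{j-1}^\perp$. Vectors in $\mathcal T_{j-1}$ sum to zero, so $\mathbf{PM}v=0$ implies $v\in\mathcal H$, and hence $v=0$. Thus $\mathbf Y=(\mathbf{PM})^+\mathbf P$ satisfies
$$\mathbf{YM}(\theta)=\mathbf I,\qquad \mathbf Yp(\eta,\theta+w)=\eta+O(|w|^j).\tag{1}$$
The loss $|\hat\eta-\mathbf{Ye}_z|^2$ proves the first claim.

For the second, let $\mathbf Ap$ be the gradient at $\eta$ of the expected loss under $p$. An error $O(|w|^{m+1})$ forces $\mathbf Ap(\eta,\theta+w)=O(|w|^{m+1})$, so $\mathbf A$ annihilates $\mathcal T_m$. Differentiating the first-order condition of properness shows that $-\mathbf{AM}(\theta)$, restricted to $\mathcal H$, is the Hessian. It is therefore singular. ∎

**Theorem 3.2** *At interior parameter values, B and C have order $1$, D has order $2$, E has order $\infty$, and F has order $c-1$. Scenarios D and F are regular and have a smooth left inverse on the whole interior.*

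**Proof** In B and C, $\mathcal T_1$ contains all zero-sum vectors. In E, the virtual labels of [1] give one matrix $\mathbf Y$ with $\mathbf{YM}(\theta)=\mathbf I$ for all $\theta$, and this matrix annihilates every $\mathcal T_j$.

In D, for $\{j,k,l\}=\{1,2,3\}$, consider the linear forms
$$a_j=p_{\{j,k\}}+p_{\{j,l\}}-p_{\{k,l\}}=\eta_j\theta_j,\qquad b_j=p_{\{j\}}+a_j=\eta_j(1-\theta_j^2).\tag{2}$$
The left inverse is $\eta_j=\frac12\big(b_j+(b_j^2+4a_j^2)^{1/2}\big)$, $\theta_j=a_j/\eta_j$. Hence $m\ge2$. The six vectors $\partial_jp,\partial_j^2p$ form a basis of the zero-sum vectors, so $m=2$.

In F, use the linear coordinates
$$u_S(p)=P\{z\cap S=\emptyset\}=e^{\theta\cdot\mathbb 1_S}\,\eta(S^c),\qquad S\subsetneq\{1,\dots,c\}.\tag{3}$$
With $o_j=\eta_j/(1-\eta_j)$ we have $u_{\{j,k\}}/(u_{\{j\}}u_{\{k\}})=1-o_jo_k$. Since $c\ge3$, this determines $\eta$ smoothly, and then $\theta$.

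By (3), $\mathcal T_j$ consists of the vectors $(u_Sf(\mathbb 1_S))_S$ with $\deg f\le j$ and $f(0)=0$. Every function of the proper subsets is a polynomial of degree at most $c-1$ in $\mathbb 1_S$, so $m\le c-1$.

The coordinates of $\mathbf Mv$ are $u_S\,v(S^c)/\eta(S^c)$. If $\mathbf Mv\in\mathcal T_{c-2}$, the alternating sum of $v(S^c)/\eta(S^c)$ over each subcube $\{S\not\ni j\}$ vanishes. That is, $\mathbf Lv=0$, where
$$(\mathbf Lv)_j=\sum_{T\ni j}(-1)^{|T|-1}\frac{v(T)}{\eta(T)}.\tag{4}$$
The matrix $\mathbf L$ is symmetric and $\mathbf L\eta=0$. For $j\ne k$,
$$L_{jk}=-\int_0^\infty e^{-t(\eta_j+\eta_k)}\prod_{l\ne j,k}(1-e^{-t\eta_l})\,dt<0 .$$
Thus $\operatorname{diag}(\eta)\mathbf L\operatorname{diag}(\eta)$ is the Laplacian of a connected weighted graph, and $\ker\mathbf L=\operatorname{span}(\eta)$. Hence $\mathbf L$ is injective on $\mathcal H$, and $m=c-1$. In both D and F, these descriptions also show that the dimensions are constant. ∎

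For finite $m$, define
$$\mu=2\lfloor m/2\rfloor,\qquad s_*=\frac{dr_0}{m},\qquad r_*=\frac{ms+\mu\bar s}{d+\mu\bar s/r_0}.$$
Put $s_*=0$ if $m=\infty$. The following is our main result.

**Theorem 3.3** *Consider any regular scenario of order $m\ge2$, under the assumptions above.*

1. *If $s\ge s_*$, then $\mathcal R_n=n^{-r_0+o(1)}$.*
2. *If $s<s_*$, then $\mathcal R_n\ge n^{-r}$ for some $r<r_0$ and all large $n$.*
3. *Let $s<s_*$, and suppose that $m$ is even or $s\le2-2/m$. Then*
$$\mathcal R_n=n^{-r_*+o(1)}$$
*whenever $r_*\ge(1-2s/d)r_0$. This inequality holds for all $s$ sufficiently close to $s_*$. In scenarios D and F it is not needed.*

In particular, the supervised exponent is attainable at every smoothness if and only if $m=\infty$.

**Proof** We apply Theorems 4.1 and 5.1 below. For part 1, choose a finite $m'\le m$ with $m'\ge2$ and $s\ge dr_0/m'$. Lower $s$ to $dr_0/m'<\beta$, which only changes the Hölder constant, and take $B=0$. For part 2, take $B>0$ small in Theorem 5.1.

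For part 3, take $B=1-r_*/r_0$, so that $r_*=(1-B)r_0=(ms+\mu\bar sB)/d$. The inequality in the statement says $B\le2s/d$. Since $s<d/(2m)$, it also gives $\mu B\le1$. Finally, $r_*$ is continuous in $s$ and equals $r_0$ at $s_*$. ∎

**Example** Scenario D has no virtual labels, and [1] expected a loss of performance that persists with infinite data. In fact its exponent is $\min(r_0,r_*)>0$ for all $s,\beta,d$. For $s\le1$, $r_*$ is the exponent $1/(1+\frac d{2\beta}+\frac d{4s})$ of [12].

**Example** In scenario F the threshold is $dr_0/(c-1)$, which is below $\beta/(c-1)$ in every dimension. More classes permit a rougher annotation process. For odd $c$, the exponent is $\min(r_0,r_*)$ for all $s,\beta,d$.

For comparison, inserting an estimate of $\theta$ with error $n^{-s/(2s+d)}$ into (1) leaves a bias bound of $n^{-ms/(2s+d)}$. This reaches $n^{-r_0}$ only when $s\ge dr_0/(m-2r_0)$, which is strictly above $s_*$.

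## 4 Virtual labels from neighboring instances

In this section $m\ge2$ is any integer not exceeding the order.

**Theorem 4.1** *Let $s\le\beta$, $B\ge0$ and $r=(ms+\mu\bar sB)/d\le(1-B)r_0$. Suppose that $\mu B\le1$, or that the scenario is D or F and $m$ is its order. Then $\mathcal R_n\le n^{-r+o(1)}$.*

### 4.1 Virtual labels for pairs

The first step is a version of (1) for two instances, whose bias is smaller when the errors in their mixing parameters nearly agree. Write $\bar v=v$ for odd $m$ and $\bar v=(v+v')/2$ for even $m$.

**Lemma 4.2** *There are bilinear maps $\Psi(\omega,\omega'):\mathbb R^{\mathcal Z}\times\mathbb R^{\mathcal Z}\to\mathbb R^c$, smooth in $\omega=(\eta,\theta)$ and $\omega'=(\eta',\theta')$, such that, locally uniformly, with $W=|w|+|w'|$ and $v,v'\in\mathcal H$,*
$$\big|\Psi(\omega,\omega')[p(\eta,\theta+w),p(\eta',\theta'+w')]\big|\le CW^{m-\mu}|w-w'|^\mu+CW^m(W+|\omega-\omega'|),\tag{5}$$
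$$\Psi(\omega,\omega)[p(\eta+v,\theta),p(\eta+v',\theta)]=\bar v+O(|v||v'|).\tag{6}$$
*In D and F, with $m$ equal to the order, the last term of (5) can be omitted.*

**Proof** For $k\ge1$, let $\mathcal N_k(\omega)=(\operatorname{span}(p)+\mathcal T_{k-1})^\perp$. These are the forms $\phi$ with $\phi^Tp(\eta,\theta+w)=O(|w|^k)$. Let $\mathcal F_k(\omega)$ be the space of their degree-$k$ Taylor terms. Both spaces have constant dimension, so the pseudoinverse $\Lambda_k(\omega)$ of the Taylor-term map on $\mathcal N_k$ is smooth.

Derivatives of elements of $\mathcal F_{k+1}$ belong to $\mathcal F_k$. This is a classical property of fundamental forms [16]. To verify it, extend $\phi\in\mathcal N_{k+1}$ to a smooth section, and apply $\partial_{\theta_i}-\partial_{w_i}$ to
$$\phi(\theta)^Tp(\eta,\theta+w)=f_\theta(w)+O(|w|^{k+2}).$$
The result is $(\partial_i\phi)^Tp(\eta,\theta+w)=-\partial_{w_i}f_\theta(w)+O(|w|^{k+1})$.

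By (1) with $j=m$, the rows of $\mathbf Y(\omega)-\eta\mathbb 1^T$ lie in $\mathcal N_m$. They are smooth in $\omega$. Fix one row, and let $\tilde f$ be the symmetric multilinear form of its degree-$m$ term. We define bilinear forms $\Gamma_0,\dots,\Gamma_m$:

- $\Gamma_m$ is this row tensored with $\mathbb 1^T$.
- $\Gamma_0$ is $\mathbb 1^T$ tensored with the corresponding row at $\omega'$.
- For $0<k<m$, the polynomial $\tilde f(w^k,w'^{m-k})$ lies in $\mathcal F_k(\omega)\otimes\mathcal F_{m-k}(\omega)$, by the property just proved. Let $\Gamma_k$ be its image under $\Lambda_k(\omega)\otimes\Lambda_{m-k}(\omega')$.

On the arguments in (5), $\Gamma_k$ equals $\tilde f(w^k,w'^{m-k})+O(W^m(W+|\omega-\omega'|))$. Hence $\sum_{i=0}^\mu(-1)^i\binom\mu i\Gamma_{m-i}$ has main term $\tilde f(w^{m-\mu},(w-w')^\mu)$. Take this sum, halved when $m$ is even, as the corresponding coordinate of $\Psi$. This gives (5).

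On the arguments in (6), $\Gamma_m$ and $\Gamma_0$ give the coordinates of $v$ and $v'$, and the other forms give $O(|v||v'|)$. This proves (6).

*Scenario D.* By (2), the forms $a_j/\eta_j$ and $\mathbb 1^T-b_j/\eta_j$ take the values $\theta_j+w_j$ and $(\theta_j+w_j)^2$ at $p(\eta,\theta+w)$. Substituting these forms and their primed versions gives a bilinear form whose value is exactly $(w_j-w_j')^2$. Its linear part on the arguments in (6) is $-(1+\theta_j^2)(v_j+v_j')/\eta_j$, so it only needs rescaling.

*Scenario F.* For each $j$, choose a set $I$ of $\mu$ classes other than $j$, and expand
$$\prod_{l\in I}(e^{w_l}-e^{w_l'})\prod_{l\notin I\cup\{j\}}(e^{w_l}-1).$$
Replace each monomial $e^{w\cdot\mathbb 1_S+w'\cdot\mathbb 1_{S'}}$ by $u_S\otimes u_{S'}$ divided by $u_S(p(\omega))u_{S'}(p(\omega'))$. By (3), the resulting form has exactly the displayed value on the arguments in (5). Its linear part on those in (6) is $(\mathbf Lv)_j$ for odd $m$, and $(\mathbf L(v+v'))_j$ for even $m$. Apply a smooth left inverse of $\mathbf L|_{\mathcal H}$, and halve if $m$ is even. ∎

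### 4.2 Estimating local residuals

Fix $\gamma>0$. Partition $[0,1]^d$ into cubic *windows* of side $b\asymp n^{-r/\beta}$, and put
$$R=n^{B/d},\qquad k_0=nb^d,\qquad E(k)=n^{-r}\big(1+\sqrt{k_0/k}\big),\qquad \rho=n^{-\min(\gamma/3,\;r\bar s/(2\beta))}.$$
The assumption $r\le(1-B)r_0$ gives
$$R^d\le Cn^{-2r}k_0.\tag{7}$$
Windows of mass below $n^{\gamma-1}$ have total mass $O(n^{\gamma-2r})$, so we may ignore them.

In any other window, let $\hat p$ be the average of $\mathbf e_z$ over the first half of the sample. Since $s\le\beta$, the function $p(x)$ is $s$-Hölder. Thus $\sup|\hat p-p(x)|=o(\rho)$ in all these windows, with probability $1-O(1/n)$. We condition on a first half with this property.

A *candidate* is a polynomial $g$ of degree less than $\beta$ with $\mathbb 1^Tg=1$ and $\sup|g-\eta^\#(\hat p)|\le\rho$ on the window. We require its coefficients, in rescaled coordinates, to be multiples of $1/n$. There are $n^{O(1)}$ candidates. One of them, $g^*$, satisfies $\sup|g^*-\eta|\le Cn^{-r}$.

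**Lemma 4.3** *Let $g$ be a candidate and $A$ a subset of the window. Take $k$ independent observations conditioned on $x\in A$, with $k/R^d$ sufficiently large. There is a statistic that, with probability at least $3/4$, lies within*
$$C\big(E(k)+\rho\sup_A|\eta-g|\big)$$
*of the convex hull of $(\eta-g)(A)$.*

**Proof** Choose a constant $J$ with $\rho^{J+1}\le1/n$. Let $N_s$ be the number of monomials of degree less than $s$, and let $G=2J^2N_s+2$.

*Groups.* Divide the window into at most $k/(2G)$ equal cubes of side $h\le Cbk^{-1/d}$. Within each cube, form groups of $G$ observations in order of index. There are at least $k/(2G)$ groups. Given the cube memberships, the groups are independent and each is an i.i.d. sample.

Split each group into two points $x,x'$ and $J$ sets of $2JN_s$ points. From each set, select points whose monomial vectors form a basis of maximal volume for their span, as in [17]. Break ties using independent random tags on the points. The pseudoinverse of the $l$-th basis gives coefficients $\lambda_{li}(x)$, which are polynomials in $x$ of degree less than $s$.

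Call $x$ *reproduced* if, for every $l$, these coefficients express its monomial vector exactly and lie in $[-1,1]$. If $x$ were added to the $l$-th set, it would be selected with probability at most $1/(2J)$, by exchangeability. Otherwise the basis is unchanged, and Cramer's rule bounds the coefficients by one. Hence $x$ is reproduced with probability at least $1/2$.

Retain the group if $x,x'$ are both reproduced and
$$|x-x'|_\infty\le h/R,\qquad|\lambda_{li}(x)-\lambda_{li}(x')|\le1/R\quad\text{for all }l,i.$$
A family of $O(R)$ polynomials of bounded degree on $\mathbb R^d$ has $O(R^d)$ sign patterns [18]. Apply this to the rescaled coordinates and the $\lambda_{li}$, each shifted by the multiples of $1/R$ in $[-2,2]$. By Cauchy–Schwarz, a group is retained with probability at least $1/(CR^d)$. Thus at least $k/(CR^d)$ groups are retained, with probability at least $7/8$.

*The statistic.* In a retained group put
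$$\hat t_l=\Big(\sum_i\lambda_{li}(x)\mathbf e_{z_{li}},\ \sum_i\lambda_{li}(x')\mathbf e_{z_{li}}\Big).$$
Let $P$ be the degree-$J$ Taylor polynomial at $(\hat p,\hat p)$ of
$$(t,t')\mapsto\Psi\big((g(x),\theta^\#(t)),(g(x'),\theta^\#(t'))\big).$$
Its polarization
$$P^\circ(t_1,\dots,t_J)=\sum_{\emptyset\ne I\subset\{1,\dots,J\}}(-1)^{J-|I|}\frac{|I|^J}{J!}\,P\Big(\frac1{|I|}\sum_{l\in I}t_l\Big)\tag{8}$$
is affine in each argument, and the coefficients in (8) sum to one.

Our statistic averages $P^\circ(\hat t_1,\dots,\hat t_J)[\mathbf e_z,\mathbf e_{z'}]$ over the retained groups. Given the positions and tags, the terms are bounded and independent. With probability at least $7/8$, their average is within $C(R^d/k)^{1/2}\le CE(k)$ of its conditional mean.

*The bias.* By independence, the conditional mean of a term is $P^\circ(\mathbb E\hat t_1,\dots,\mathbb E\hat t_J)[p(x),p(x')]$.

Subtract from $p(\cdot)$ its Taylor polynomial at the center of the cube. The remainder is $O(h^s)$, and its values at $x,x'$ differ by $O(h^sR^{-\bar s})$. The coefficients $\lambda_{li}$ reproduce the polynomial. Therefore every average $(t,t')$ of the $\mathbb E\hat t_l$ has the form $(p(x)+a,p(x')+a')$ with
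$$|a|+|a'|\le Ch^s,\qquad|a-a'|\le Ch^sR^{-\bar s}.$$
At such a point $P$ differs from the function it approximates by $O(\rho^{J+1})=O(1/n)$.

Put $w=\theta(x)-\theta^\#(t)$ and $v=\eta(x)-g(x)$, and define $w',v'$ likewise. Since $|p(x)-p(x')|\le C(h/R)^{\bar s}$,
$$W\le Ch^s,\qquad|w-w'|\le Ch^sR^{-\bar s},\qquad|\omega-\omega'|\le C(h^{\bar s}+|v|+|v'|).$$
The value of $\Psi$ on $[p(x),p(x')]$ is affine in each of $v,v'$, with smooth coefficients. By (5) and (6), it equals
$$\bar v+O\big(\rho(|v|+|v'|)+h^{ms}R^{-\mu\bar s}+h^{ms+\bar s}\big).$$
Now $h\le Cn^{-1/d}(k_0/k)^{1/d}$ and $ms/d\le r<1/2$, so $h^{ms}R^{-\mu\bar s}\le CE(k)$. The last term is absent in D and F. If $\mu B\le1$, it is at most $h^{dr}\le CE(k)$. Summing in (8) proves the lemma. ∎

### 4.3 Proof of Theorem 4.1

We select a candidate using median-of-means tests, in the spirit of [19]. In each window consider the $n^{O(1)}$ sets
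$$A=\{x:\ \pm(g_j-g_j')(x)>t,\ \ |g(x)-g'(x)|_\infty\le2t\},\tag{9}$$
where $g,g'$ are candidates, $j$ is a class and $t\in[1/n,1]$ is dyadic. Let $k_A$ count the points of the second half of the sample in $A$, and put $N=\lceil\log^2n\rceil$.

Whenever $k_A\ge n^\gamma R^d$, split these points into $N$ batches of size $\lfloor k_A/N\rfloor$. For each candidate, take the coordinatewise median of the $N$ statistics of Lemma 4.3. Accept the candidate if, for every such $A$, this median has sup norm at most $NE(k_A)$.

Chernoff's inequality and a union bound give two facts with probability $1-O(1/n)$:

- Every coordinate of every median is within $C(\sqrt NE(k_A)+\rho\sup_A|\eta-g|)$ of the interval spanned by that coordinate of $\eta-g$ on $A$.
- Every set (9) satisfies $nP_X(A)\le C(k_A+N)$.

On this event $g^*$ is accepted. Let $g$ be any accepted candidate, and take $g'=g^*$ in (9). If $k_A\ge n^\gamma R^d$, acceptance forces $t\le CNE(k_A)$. Otherwise $P_X(A)\le Cn^{\gamma-1}R^d$. Using (7), in both cases
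$$t^2P_X(A)\le n^{-2r+\gamma+o(1)}\,\frac{k_A+k_0}{n}.$$
For this $g$, the $O(\log n)$ sets (9) cover all points where $|g-g^*|_\infty>2/n$. Sum over these sets and over the $n/k_0$ windows. An estimator that outputs an accepted candidate in each window, projected onto the simplex, therefore has squared risk at most $n^{-2r+\gamma+o(1)}$. Where the procedure is undefined, it may output any probability vector. Since $\gamma$ is arbitrary, the theorem follows. ∎

## 5 Unavoidable estimation errors

Now $m$ is the order. Put $\tilde\mu=\mu$ if $m$ is even or $s\le2-2/m$, and $\tilde\mu=m$ otherwise.

**Theorem 5.1** *Always $\mathcal R_n\ge n^{-r_0-o(1)}$. Let $2\le m<\infty$, $B\in(0,1)$ and*
$$r=(1-B)r_0\ge(ms+\tilde\mu\bar sB)/d .$$
*If $B\le2s/d$, or the scenario is D or F, then $\mathcal R_n\ge n^{-r-o(1)}$.*

The idea is to hide a shift of the posterior behind random fluctuations of $\theta(\cdot)$ and $P_X$.

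Fix a small $\gamma>0$, an integer $J>1/\gamma$, and an integer $Q\ge\max(J,d/s)$. Put
$$\varepsilon=n^{-r-2\gamma},\qquad\delta=n^{-(1+\gamma)s/d}/\log n,\qquad R=n^{B/d}.$$
Choose $(\eta^1,\theta^\circ)$ in the interior of $\mathcal K$ and a nonzero $v\in\mathcal H$ with
$$\mathbf M(\theta^\circ)v=\sum_{1\le|\alpha|\le m}c_\alpha\,\partial_\theta^\alpha p(\eta^1,\theta^\circ).\tag{10}$$
Let $\eta^0=\eta^1+\varepsilon v$.

Place $\asymp n^{rd/\beta}$ equal cubes of side $\asymp n^{-r/\beta}$, called *regions*, with disjoint doubles. Inside them place $\asymp n^{1+\gamma}$ equal cubes of side $\asymp n^{-(1+\gamma)/d}$, called *blocks*, equally many per region and again with disjoint doubles. Leave a point $x^\circ$ outside all the doubles.

On each region the posterior will be $\eta^0$ or $\eta^1$. Bump functions extend any such choice to a $\beta$-Hölder function with constant $o(1)$ and value $\eta^1$ at $x^\circ$.

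Rescale a block to diameter one. A *state* is a pair of functions $\xi=(\nu,\theta)$ on it. A *move* multiplies $\nu$ by a function with values in $[1/2,1]$ and adds $\delta\phi$ to $\theta$, where $\|\phi\|_{C^s}\le1$ on the doubled block. We only use states within $Q$ moves of $(1/2,\theta^\circ)$. Any assignment of such states to blocks extends to an $s$-Hölder $\theta(\cdot)$ with constant $o(1)$ and value $\theta^\circ$ at $x^\circ$.

The states also define $P_X$. Draw a point uniformly from the blocks, accept it with probability $\nu(x)$, and otherwise replace it by $x^\circ$. Note that $2^{-Q-1}\le\nu\le1/2$.

For $k\le J$ labelled points in a block, define
$$L^j(\xi)=\prod_{i=1}^k\nu(x_i)\,p_{z_i}(\eta^j,\theta(x_i)),\qquad j=0,1.$$
Call the points *spread* if $\prod_{l\ne i}|x_i-x_l|\ge2^J/R$ for every $i$. Subsets of a spread set are spread.

**Lemma 5.2** *For each state $\xi$ within $Q-1$ moves of $(1/2,\theta^\circ)$, there is a countably supported signed measure $S_\xi$ on the states one move from $\xi$. It has mass zero and total variation at most $n^{-\gamma}$. For all lists of at most $J$ labelled points,*
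$$\int L^1\,dS_\xi=L^0(\xi)-L^1(\xi)+\mathrm{err}.\tag{11}$$
*The error is uniformly $O(\varepsilon)$. For spread points it is $O(\varepsilon\delta+1/n)$, and for spread points in D and F it is $O(1/n)$.*

**Proof** See the Appendix.

**Proof of Theorem 5.1** Let $\pi_0$ be the point mass at $(1/2,\theta^\circ)$, and let $\pi_{l+1}=\int|S_\xi|\,\pi_l(d\xi)$. Define
$$\Pi^0=\sum_{l=0}^Q\pi_l,\qquad\Pi^1=\Pi^0+\sum_{l=0}^{Q-1}\int S_\xi\,\pi_l(d\xi).$$
Both measures are nonnegative, and they have the same mass, which lies in $[1,2]$. The mass of $\pi_Q$ is at most $n^{-\gamma Q}\le1/n$. Normalize the two measures. By (11),
$$\int L^1d\Pi^1-\int L^0d\Pi^0$$
obeys the error bounds of Lemma 5.2.

In a region with posterior $\eta^j$, draw the block states independently from $\Pi^j$. Reveal to the learner the original positions of the rejected points, which can only help. The positions then have the same law under all hypotheses. Given the positions, different blocks are independent.

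Consider a block with at most $J$ points. An outcome consists of the acceptance decisions and the accepted labels, and its probability is bounded below by a constant. A rejection contributes the factor $1-\nu(x_i)\sum_zp_z$. Hence each outcome probability is a bounded linear combination of the integrals $\int L^jd\Pi^j$ for sublists. The squared Hellinger distance between the two block laws is thus at most a constant times the squared error bound.

We need three counts.

- The expected number of blocks with more than $J$ points is $O(n^{1-\gamma J})=o(1)$.
- A region contains $\asymp n^{1-rd/\beta}=n^{B+2r}$ points in expectation.
- A list of $k\le J$ uniform points fails to be spread with probability at most $R^{-d}n^{o(1)}$. This follows from Markov's inequality: given $x_i$, the variables $|x_i-x_l|^{-a}$ are independent, with bounded means for every $a<d$.

Squared Hellinger distance is subadditive over independent blocks. Two mixtures that differ in one region are therefore at squared distance at most
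$$o(1)+Cn^{B+2r}\big(\varepsilon^2n^{-B+o(1)}+\varepsilon^2\delta^2+n^{-2}\big).$$
The term $\varepsilon^2\delta^2$ is absent in D and F. Its contribution tends to zero when $B\le2s/d$, and the others always do.

Every $P_X$ used here dominates a constant multiple of the uniform law on the blocks. Assouad's lemma [15] now gives $\mathcal R_n\ge\varepsilon/C$, and $\gamma$ is arbitrary.

For the first assertion, take $r=r_0$, any nonzero $v\in\mathcal H$, and no moves. The squared distance is then $O(n^{2r_0}\varepsilon^2)=o(1)$. ∎

## 6 Conclusions

A scenario need not admit a proper loss for its partial labels to achieve the supervised exponent. What matters is the order to which properness can be achieved. This order determines the exact smoothness threshold in every regular scenario. In the range of Theorem 3.3, it also determines the exponent below the threshold.

Two cases below the threshold remain open: odd $m$ with $s>2-2/m$, and scenarios other than D and F when $s$ is far below $s_*$. There, Theorems 4.1 and 5.1 give bounds that need not match. Our rates hold up to factors $n^{o(1)}$, for a fixed number of classes, interior parameters and arbitrary $P_X$. The estimator is not designed for practical use.

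## Appendix: Proof of Lemma 5.2

**Step 1: the shift as a differential operator.** Fix $1\le k\le J$. Identify a polynomial in $w_1,\dots,w_k\in\mathbb R^q$ with the operator obtained by replacing $w_i$ with differentiation in the value $\theta(x_i)$. Its coefficients may depend on the positions, and are not differentiated. We choose a polynomial $\Delta$ whose action on $L^1$ approximates $L^0-L^1$.

- In general, let $f(w)=\varepsilon\sum c_\alpha w^\alpha$, with $c_\alpha$ from (10), and $\Delta=\sum_if(w_i)$. Since $|\theta(x_i)-\theta^\circ|\le C\delta$, the error is $O(\varepsilon\delta+\varepsilon^2)=O(\varepsilon\delta)$.
- In D, (10) holds at every $\theta$, with smooth coefficients $c_\alpha(\theta)$. Let $f_i(w)=\varepsilon\sum c_\alpha(\theta(x_i))w^\alpha$ and $\Delta=\prod_i(1+f_i(w_i))-1$. The error is zero.
- In F, choose $f$ of degree at most $m$ with $f(\mathbb 1_S)=\log(\eta^0(S^c)/\eta^1(S^c))$ for all proper subsets $S$. It has no constant term, and its coefficients can be taken $O(\varepsilon)$. Let $\Delta=\sum_{l=1}^Q(\sum_if(w_i))^l/l!$. By (3), the error is $O(\varepsilon^{Q+1})=O(1/n)$.

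In each case $\Delta$ is symmetric in the points. It has coefficients $O(\varepsilon)$, no constant term, and degree at most $mQ$.

**Step 2: decomposition.** Call an expression *elementary* if it has the form
$$\psi_1(x_1)\cdots\psi_k(x_k)\prod_{l=1}^j\Big(\delta\sum_i\phi_l(x_i)\cdot w_i\Big),\tag{12}$$
with $1\le j\le mQ$, $|\psi_i|\le1$ and $\|\phi_l\|_{C^s}\le1$. The *weight* of a series of elementary expressions is the sum of the absolute values of its coefficients. We will represent $\chi\Delta$ with weight at most $n^{-3\gamma/2+o(1)}$, for a symmetric cutoff $0\le\chi\le1$ that equals one on spread points.

Take a smooth radial $\chi_0\ge0$, supported on $1/2\le|u|\le2$, with $\sum_{h=1,1/2,\dots}\chi_0(u/h)=1$ for $0<|u|\le1$. A *pattern* assigns a dyadic $h_{il}\le1$ to each unordered pair, subject to
$$\prod_{l\ne i}h_{il}\ge1/R\quad\text{for every }i.\tag{13}$$
Let $\chi$ be the sum over patterns of $\prod_{i<l}\chi_0((x_i-x_l)/h_{il})$. It has the required properties. There are $(\log n)^{O(1)}$ patterns, so we may work on the support of one term.

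For a scalar function $\Phi(x_1,\dots,x_k;y)$, let $\|\Phi\|$ be the infimum of the absolute coefficient sums over expansions in products $\psi_1(x_1)\cdots\psi_k(x_k)\phi(y)$, with $|\psi_i|\le1$ and $\|\phi\|_{C^s}\le1$. This norm is submultiplicative up to a constant. For a fixed smooth compactly supported $F$ and $h\le1$, Fourier expansion on a large fixed torus gives
$$\|F((x_i-x_l)/h)\|\le C,\qquad\|F((y-x_l)/h)\|\le Ch^{-s}.\tag{14}$$
In particular, multiplying by a term of $\chi$ increases weights by at most a constant factor.

Say that $\Phi$ *represents* the vector $\sum_i\Phi(x_1,\dots,x_k;x_i)w_i$. A product of $j$ coordinates of represented vectors has weight at most $C\delta^{-j}$ times the product of the norms.

Let $F_0$ be smooth, equal to one for $|u|\le1/4$ and to zero for $|u|\ge1/2$. Let $F_1$ be smooth and compactly supported, with $F_1(u)=u/|u|^2$ for $1/2\le|u|\le2$. Define
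$$\Phi_{il}=\begin{cases}1-F_0((y-x_l)/h_{il}),&s\le1,\\ h_{il}^{-1}(y-x_l)\cdot F_1((x_i-x_l)/h_{il}),&s>1.\end{cases}$$
This function equals one at $y=x_i$ and zero at $y=x_l$, and its norm is $O(h_{il}^{-\bar s})$. By (13), $\prod_{l\ne i}\Phi_{il}$ represents $w_i$ with norm $O(R^{\bar s})$. Every term of $f(w_i)$ or $f_i(w_i)$ of degree at most $\tilde\mu$ therefore has weight at most
$$C\varepsilon\delta^{-m}R^{\tilde\mu\bar s}.\tag{15}$$

It remains to treat the degree-$m$ part $f_m$ of $f$ when $\tilde\mu=m-1$. In this case $m$ is odd and $ms\le2(m-1)\bar s$. For a point $i$, let $h=\min_{l\ne i}h_{il}$, or $h=1$ if $k=1$.

If $h^2>1/(8R)$, then $F_0((y-x_i)/h)$ represents $w_i$ with norm $O(R^{s/2})$. So $f_m(w_i)$ satisfies (15).

Otherwise let $h_{il}=h$ and $\kappa=1/(Rh)\in[8h,1]$. By (13), every other scale involving $i$ or $l$ is at least $\kappa$. These remaining points therefore form disjoint pairs. For such a pair:

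- $F_0((y-x_l)/\kappa)$ represents $w_i+w_l$ with norm $O(\kappa^{-s})$.
- $w_i$ is represented with norm $O(\kappa^{-s}(\kappa/h)^{\bar s})$, by $F_0((y-x_i)/h)$ if $s\le1$ and by $\Phi_{il}F_0((y-x_l)/\kappa)$ if $s>1$. For the latter bound, apply (14) to $uF_0(u)$. The same holds for $w_l$.

Since $m$ is odd, $f_m(w_i)+f_m(w_l)$ vanishes when $w_i+w_l=0$. It is therefore a combination of products of one coordinate of $w_i+w_l$ with $m-1$ coordinates of $w_i,w_l$. The product of the norms is at most
$$C\kappa^{-ms}(\kappa/h)^{(m-1)\bar s}=CR^{(m-1)\bar s}\kappa^{2(m-1)\bar s-ms}\le CR^{(m-1)\bar s}.$$
This proves (15) for $\sum_if(w_i)$, and for each $f_i(w_i)$ in D.

The hypothesis on $r$, together with $ms/d<1/2$, makes (15) at most $n^{-3\gamma/2+o(1)}$. Weights are submultiplicative, so the same bound holds for $\chi\Delta$.

**Step 3: realization by moves.** For an expression (12), consider the states
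$$\xi_{t,u}=\Big(\nu\cdot\big(t_0+\textstyle\sum_{i=1}^kt_i\psi_i\big),\ \ \theta+\delta\sum_{l=1}^ju_l\phi_l\Big).$$
For $(t,u)$ in a small fixed box around $t=(3/4,0,\dots,0)$, $u=0$, they are one move from $\xi$.

On any list of $k'\le J$ labelled points, $L^1(\xi_{t,u})$ is homogeneous of degree $k'$ in $t$. Up to $O(\delta^{mQ+1})=O(1/n)$, it is a polynomial of degree at most $mQ$ in $u$. Consider its coefficient of $t_0^0t_1\cdots t_ku_1\cdots u_j$. This vanishes if $k'\ne k$. If $k'=k$, it is the action on $L^1(\xi)$ of (12), summed over all permutations of the points.

Polynomial interpolation expresses this coefficient as a fixed linear combination of values on a finite grid in the box. This defines a signed measure of bounded total variation. Its mass is zero, because the coefficient vanishes for constant polynomials.

Sum these measures with the coefficients from Step 2, divide by $k!$, and sum over $k\le J$. The resulting $S_\xi$ has total variation at most $n^{-\gamma}$ for large $n$. Since $\chi\Delta$ is symmetric,
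$$\int L^1\,dS_\xi=\chi\,\Delta L^1(\xi)+O(1/n).$$
Both $\chi\,\Delta L^1$ and $L^0-L^1$ are always $O(\varepsilon)$. On spread points $\chi=1$, and Step 1 gives the remaining error bounds. ∎
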